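# A Short Convergence Proof for the Empirical Quantile Approach to Chance-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the almost sure convergence theorem of Luo and Larson for an augmented Lagrangian method driven by empirical quantiles. The inner trust-region solver stops just after rejecting a step, and a rejected step certifies a small gradient unless the sampling error is large. A union bound over the expected number of inner iterations controls that error. The proof covers the limit of the iterates under the original conditions on the parameters. It covers every accumulation point if the stopping radii also satisfy $r_m^2\log m\to0$. An example shows that the statement about all accumulation points is false without an additional condition.

## 1 Introduction

We consider the chance-constrained problem
$$
\operatorname*{minimize}_{x}\ f(x)\quad\text{s.t.}\quad \mathbb P[c_1(x,\xi)\le0]\ge1-\alpha,\qquad c_2(x)\le0, \tag{CCP}
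$$
where $x\in\mathbb R^n$, $\xi$ is a random vector, $\alpha\in(0,1)$, $c_1$ is scalar, and $c_2$ has $l$ components. Luo and Larson [10] solve (CCP) by an augmented Lagrangian method that sees the chance constraint only through empirical quantiles. Their main result [10, Theorem 6.5] makes three almost sure assertions about a limit point of the iterates:

1. It is feasible if the penalty parameters stay bounded.
2. It is stationary for the squared constraint violation.
3. It is a KKT point if it is feasible and satisfies the CPLD constraint qualification.

We prove this result by a more elementary route. Throughout, $\|\cdot\|$ is the Euclidean norm and $t_+=\max\{t,0\}$.

### 1.1 Literature review

The quantile form of a chance constraint was advocated by Peña-Ordieres et al. [11]. The analysis in [10], the only earlier one of this method that we know, starts from the strong approximation of the quantile process [5]. It then verifies that the local models are probabilistically fully linear and meet two further accuracy conditions. This allows it to import a trust-region convergence theorem and a supermartingale from Larson and Billups [9]. Optional stopping and several lemmas on almost sure convergence lead to the outer iteration.

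Our ingredients also have precedents. The quantile bound in Section 3 is classical [14, Section 2.3.2], as is the principle that a rejected trust-region step bounds the gradient [4]. Chen et al. [3] used the objective plus a multiple of the squared radius as a potential. The closest work to ours is that of Rinaldi et al. [13, Theorem 3.1 and Lemma 3.2]. They bound the expected sum of powers of the step sizes by a direct drift calculation, and then use it to control the errors at rejected steps of an infinite run. We adapt that idea to a stopped run and track its dependence on the penalty parameter. The deterministic end of our proof is the argument of Andreani et al. [1], which [10] also follows through [2].

Other recent analyses make the failure probabilities summable by design. Shashaani et al. [15] inflate the sample size with the iteration counter, and Fang et al. [7] validate the end of each inner loop with a separate estimate. The hypotheses of [10] provide neither device.

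### 1.2 Contributions

We analyze the inner solver with one deterministic lemma and one union bound. The only outside results in the convergence proof are Hoeffding's inequality, the conditional Borel–Cantelli lemma, and Carathéodory's theorem. No result of [5], [9], or [10] is used.

The term "limit point" in [10] has two possible readings, and we treat both.

- The proofs of Lemma 6.6 and Theorem 6.5(2) in [10] use it to mean that the iterates converge to the point. Theorem 6.1 proves all three assertions in this sense.
- If it means any accumulation point, the first assertion still holds, but the third is false (Section 7). Theorem 6.1 shows that at least one accumulation point satisfies all three assertions, and that all of them do if $r_m^2\log m\to0$.

Sections 2 and 5 spell out the conventions that are implicit in [10] and match our hypotheses with those used there.

## 2 Quantile reformulation and assumptions

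Let $F_x$ be the distribution function of $c_1(x,\xi)$, and put $g_0(x)=\inf\{t:F_x(t)\ge1-\alpha\}$. With $g_1,\dots,g_l$ denoting the components of $c_2$, problem (CCP) becomes
$$
\operatorname*{minimize}_x\ f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=0,\dots,l. \tag{NLP}
$$
As in [10, Section 2], regularity is imposed on a bounded domain, which may be arbitrarily large. We write $\mathbb S$ for its closure.

**Assumption 2.1.** The functions $f,g_0,\dots,g_l$ have Lipschitz continuous gradients on the compact set $\mathbb S$.

**Assumption 2.2.** There is $b>0$ such that, for all $x\in\mathbb S$ and $0<t\le1$,
$$
F_x(g_0(x)+t)\ge1-\alpha+bt,\qquad F_x(g_0(x)-t)\le1-\alpha-bt .
$$

Assumption 2.2 holds whenever the density is bounded away from zero near the quantile, uniformly in $x$.

**Remark 2.1.** Assumption 2.2 does not narrow the setting of [10]. The sample sizes there involve constants $C_{\mathbb S},d_{\mathbb S}$ that give, uniformly in $x$, a quantile error below $t$ with probability at least $3/4$ once $Nt^2$ exceeds a fixed number. Such constants exist only under Assumption 2.2.

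Indeed, if the assumption fails, there are $x_j,t_j$ with $F_{x_j}(g_0(x_j)\pm t_j)=1-\alpha+d_j$ for one of the signs, where $d_j=o(t_j)$. Choose $N_j$ with $N_jt_j^2\to\infty$ and $N_jd_j^2\to0$. By the normal approximation to the binomial distribution, the empirical quantile of $N_j$ samples errs by at least $t_j$ with probability at least $1/2-o(1)$.

## 3 Accuracy of the Empirical Quantile

Given i.i.d. samples $\xi_1,\dots,\xi_N$, let $\hat g_0(x)$ be the $\lceil(1-\alpha)N\rceil$th smallest of the values $c_1(x,\xi_j)$. Hoeffding's inequality [8] states that an average of $N$ i.i.d. Bernoulli variables deviates from its mean by at least $u>0$, in a given direction, with probability at most $e^{-2Nu^2}$.

**Lemma 3.1.** *Under Assumption 2.2, for $x\in\mathbb S$ and $0<t\le1$,*
$$
\mathbb P\big(|\hat g_0(x)-g_0(x)|>t\big)\le2e^{-2b^2Nt^2}.
$$

*Proof.* Let $\hat F$ be the empirical distribution function and let $q=g_0(x)$. If $\hat g_0(x)>q+t$, then $\hat F(q+t)<1-\alpha\le F_x(q+t)-bt$. If $\hat g_0(x)<q-t$, then $\hat F(q-t)\ge1-\alpha\ge F_x(q-t)+bt$. Apply Hoeffding's inequality to each event. ∎

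## 4 The Merit Function and Its Estimates

We use the constraint qualification of Qi and Wei [12].

**Definition 4.1.** A feasible point $x^*$ satisfies the *constant positive linear dependence* (CPLD) condition if the following holds for every set $J$ of active indices. If $\sum_{i\in J}w_i\nabla g_i(x^*)=0$ for some nonzero $w\ge0$, then $\{\nabla g_i(x)\}_{i\in J}$ is linearly dependent for all $x$ near $x^*$.

The version in [10, Definition 4.1] requires this of every linearly dependent family, so it implies ours.

For $\rho>0$ and $\mu\ge0$, put $\lambda_i(x)=(\mu_i+\rho g_i(x))_+$. The merit function and its gradient are
$$
\Phi=f+\frac1{2\rho}\sum_{i=0}^l\lambda_i^2,\qquad \nabla\Phi=\nabla f+\sum_{i=0}^l\lambda_i\nabla g_i. \tag{1}
$$
Replacing $g_0$ by $\hat g_0$ defines $\hat\lambda_0$ and $\hat\Phi$. For a difference step $\beta>0$, the gradient is estimated by
$$
\phi=\nabla f+\hat\lambda_0G+\sum_{i=1}^l\lambda_i\nabla g_i,\qquad 
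G(x)=\sum_{j=1}^n\frac{\hat g_0(x+\beta e_j)-\hat g_0(x-\beta e_j)}{2\beta}\,e_j ,
$$
where $e_1,\dots,e_n$ are the coordinate vectors.

## 5 Algorithms

We restate the two algorithms of [10]. Fix $\eta_1,\eta_2,\beta_0,\gamma_{\rm dec}\in(0,1)$, $\gamma_{\rm inc},\theta_\rho>1$, positive numbers $\Delta_0,H_{\max},\rho_1,\mu_{\rm init},\mu_{\max}$, and nonnegative tolerances $\epsilon_m\to0$.

**Algorithm 1 (inner solver).** The input is $y_0,\rho,\mu$ and a stopping radius $r\in(0,1)$. For $k=0,1,\dots$, using $N_k$ samples for each empirical quantile:

1. Compute $\phi(y_k)$ with $\beta=\beta_0\Delta_k$, and choose $H_k$ with $\|H_k\|\le H_{\max}$. Let $s_k$ attain
$$
\mathrm{pred}_k=\max_{\|s\|\le\Delta_k}\big\{-\phi(y_k)^\top s-\tfrac12s^\top H_ks\big\},
$$
and put $\mathrm{ared}_k=\hat\Phi(y_k)-\hat\Phi(y_k+s_k)$.
2. If $\mathrm{pred}_k\ge\eta_1\min\{\Delta_k,\Delta_k^2\}$ and $\mathrm{ared}_k\ge\eta_2\,\mathrm{pred}_k$, *accept*: set $y_{k+1}=y_k+s_k$ and $\Delta_{k+1}=\gamma_{\rm inc}\Delta_k$. Otherwise *reject*: set $y_{k+1}=y_k$ and $\Delta_{k+1}=\gamma_{\rm dec}\Delta_k$.
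3. If $\Delta_{k+1}\le r$, return $y_k$.

**Algorithm 2 (outer iteration).** Choose $x^0$ and set $\bar\mu_i^1=\mu_{\rm init}$ for all $i$. For $m=1,2,\dots$:

1. Call Algorithm 1 with input $x^{m-1},\rho_m,\bar\mu^m,r_m$ to obtain $x^m$.
2. Compute $\hat g_0(x^m)$ from $M_m$ samples, and write $\hat g_i=g_i$ for $i\ge1$. Set
$$
\mu_i^{m+1}=(\bar\mu_i^m+\rho_m\hat g_i(x^m))_+,\qquad \bar\mu_i^{m+1}=\min\{\mu_{\max},\mu_i^{m+1}\}.
$$
3. If $\sum_{i=0}^l\min\{-\hat g_i(x^m),\mu_i^{m+1}\}^2>\epsilon_m^2$, set $\rho_{m+1}=\theta_\rho\rho_m$. Otherwise set $\rho_{m+1}=\rho_m$.

The sample sizes and stopping radii may depend on the past. We require
$$
N_k\ge\kappa\rho^2\Delta_k^{-4},\qquad \rho_mr_m\to0,\qquad M_m/\log m\to\infty, \tag{2}
$$
where $\kappa$ is a sufficiently large constant. These requirements follow from the hypotheses of [10, Theorem 6.5]:

- The inner rule [10, (41)] has the form $N_k\ge O(1/(A_k\Delta_k^4))$ with $A_k\le\mathrm{const}/\rho^2$. Here, as there, "$N\ge O(\cdot)$" asks for a sufficiently large multiple. Only radii below one are analyzed in [10]; we keep the same rule for larger radii.
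- The stopping radii in [10, Lemma 6.4] satisfy $r_m=o(1/\Psi_m)$. Here $\Psi_m$ is the larger of $\|\nabla\Phi(x^{m-1})\|/\Delta_0$ and a quantity $\mathcal L(\rho_m,\bar\mu^m)$ of exact order $\rho_m$.
- The outer rule in [10, Lemma 6.5] makes $M_m$ grow at least quadratically.

Two further conventions are implicit in [10].

First, each empirical quantile uses samples that are i.i.d. copies of $\xi$ given the earlier iterations and the evaluation point. The proof of [10, Theorem 6.1(b)] relies on this when it applies a fixed-point bound at the trial point. Thus the $2n+1$ model points may share a batch, while the trial point receives a fresh one.

Second, the assumptions say nothing outside $\mathbb S$, so the analysis concerns runs that stay there. Call a run *confined* if all its trust regions $B(y_k,\Delta_k)$ lie in $\mathbb S$. For the analysis, we halt both algorithms as soon as a trust region fails to do so. This has no effect on confined runs.

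## 6 Convergence Analysis

We study one inner iteration in Section 6.1, one call of Algorithm 1 in Section 6.2, and the whole run in Section 6.3. Assumptions 2.1 and 2.2 are in force.

The letters $C,C_1,C_2$ and the notation $O(\cdot)$ refer to constants that depend only on the problem and on the parameters fixed at the start of Section 5. They do not depend on $\rho,\mu,r,\kappa$, or the iteration counters. The value of $C$ may change from line to line.

Since $\rho\ge\rho_1$ and the input multipliers $\mu$ are bounded, on $\mathbb S$ we have
$$
\lambda_i\le C\rho,\qquad |\Phi|\le C\rho,\qquad \|\nabla\Phi\|\le C\rho. \tag{3}
$$
By (1), $\nabla\Phi$ is also $C\rho$-Lipschitz on every ball in $\mathbb S$. Every executed iteration has $\Delta_k\le D:=\max\{1,\operatorname{diam}\mathbb S\}$.

### 6.1 Deterministic properties of one iteration

Let $\varepsilon_k$ be the largest absolute error among the $2n+2$ quantile estimates of iteration $k$. Define a scaled error and a potential by
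$$
Z_k=\frac{\rho\min\{\varepsilon_k,1\}}{\Delta_k^2},\qquad V_k=\Phi(y_k)+\nu\Delta_k^2,\qquad\text{where }\ \nu=\frac{\eta_1\eta_2}{D\gamma_{\rm inc}^2}.
$$
Put $c=\nu(1-\gamma_{\rm dec}^2)$.

**Lemma 6.1.** *There is $C_1$ such that, whatever values the estimates take:*

(a) $V_{k+1}\le V_k-(c-C_1Z_k)\Delta_k^2$;

(b) *if step $k$ is rejected, then* $\|\nabla\Phi(y_k)\|\le C_1(\rho+Z_k)\Delta_k$.

*Proof.* We drop the index $k$ where possible. If $\varepsilon>1$, then $Z\Delta^2=\rho$, and both claims follow from (3) and $\Delta\le D$.

Suppose $\varepsilon\le1$, so that $Z\Delta^2=\rho\varepsilon$. At both $y$ and $y+s$ we have $|\hat\lambda_0-\lambda_0|\le Z\Delta^2$ and $\hat\lambda_0\le C\rho$. Hence, at these points,
$$
|\hat\Phi-\Phi|=\frac{|\hat\lambda_0^2-\lambda_0^2|}{2\rho}\le CZ\Delta^2. \tag{4}
$$

(a) A rejection gives $V_{k+1}-V_k=-c\Delta^2$. An acceptance gives $\mathrm{ared}\ge\eta_1\eta_2\Delta^2/D=\nu\gamma_{\rm inc}^2\Delta^2$. By (4),
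$$
V_{k+1}-V_k\le-\mathrm{ared}+CZ\Delta^2+\nu(\gamma_{\rm inc}^2-1)\Delta^2\le-(\nu-CZ)\Delta^2 .
$$
Since $\nu\ge c$, claim (a) follows.

(b) The central differences satisfy $\|G(y)-\nabla g_0(y)\|\le C(\Delta+\varepsilon/\Delta)$. Therefore, at $y$,
$$
\|\phi-\nabla\Phi\|=\big\|\hat\lambda_0(G-\nabla g_0)+(\hat\lambda_0-\lambda_0)\nabla g_0\big\|\le C(\rho+Z)\Delta. \tag{5}
$$
Put $U=(\rho+Z)\Delta^2$. By (4), (5), and Taylor's theorem, both $\mathrm{ared}$ and $\mathrm{pred}$ equal $-\nabla\Phi(y)^\top s+O(U)$. A rejection implies
$$
\mathrm{pred}<\eta_1\Delta^2\qquad\text{or}\qquad(1-\eta_2)\,\mathrm{pred}<\mathrm{pred}-\mathrm{ared}.
$$
In either case $\mathrm{pred}\le CU$. On the other hand, testing a step of length $\Delta$ along $-\phi$ shows that $\mathrm{pred}\ge\|\phi\|\Delta-\frac12H_{\max}\Delta^2$. Thus $\|\phi\|\le C(\rho+Z)\Delta$, and (5) gives (b). ∎

### 6.2 Probability guarantee for the returned point

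The last iteration of a call is selected by the samples, so Lemma 3.1 cannot be applied to it directly. We instead bound the errors of all iterations together.

**Proposition 6.1.** *There are constants $\kappa_0$ and $C_2$ with the following property. Suppose $N_k\ge\kappa\rho^2\Delta_k^{-4}$ with $\kappa\ge\kappa_0$. Then, conditionally on the past, a call of Algorithm 1 almost surely returns or is halted, and for every $\delta>0$,*
$$
\mathbb P\big(\text{the call returns }y\text{ with }\|\nabla\Phi(y)\|>C_2(\rho r+\delta)\big)\le C\rho r^{-2}e^{-\delta^2/r^2}.
$$

*Proof.* Let $\tau\le\infty$ be the number of executed iterations. Let $\mathcal F_k$ be the history just before the samples of iteration $k$ are drawn, so that $\{k<\tau\}\in\mathcal F_k$.

For $z>0$, the event $Z_k>z$ requires both $z\Delta_k^2/\rho<1$ and $\varepsilon_k>z\Delta_k^2/\rho$. Applying Lemma 3.1 to each estimate gives, on $\{k<\tau\}$,
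$$
\mathbb P(Z_k>z\mid\mathcal F_k)\le(4n+4)e^{-2b^2\kappa z^2}. \tag{6}
$$
Integration over $z$ yields $\mathbb E[Z_k\mid\mathcal F_k]\le C/\sqrt\kappa$. Choose $\kappa_0$ so that this bound is at most $c/(2C_1)$ and $2b^2\kappa_0\ge1$.

Now sum Lemma 6.1(a) over $k<\min\{\tau,K\}$ and take expectations. By (3),
$$
\frac c2\,\mathbb E\sum_{k<\min\{\tau,K\}}\Delta_k^2\le\mathbb E\big[V_0-V_{\min\{\tau,K\}}\big]\le C\rho .
$$
Every executed iteration has $\Delta_k\ge\min\{1,\Delta_0\}\,r$. Letting $K\to\infty$ gives $\mathbb E\tau\le C\rho r^{-2}$, so $\tau$ is almost surely finite. By (6) and a union bound,
$$
\mathbb P\big(Z_k>\delta/r\text{ for some }k<\tau\big)\le(4n+4)e^{-\delta^2/r^2}\sum_{k\ge0}\mathbb P(k<\tau)\le C\rho r^{-2}e^{-\delta^2/r^2}. \tag{7}
$$

Suppose the call returns $y$ and the event in (7) does not occur. If $r\ge\Delta_0$, then (3) already gives $\|\nabla\Phi(y)\|\le C\rho r$. If $r<\Delta_0$, the last iteration $k$ has $\Delta_{k+1}\le r<\Delta_k$. It is therefore a rejection with $\Delta_k\le r/\gamma_{\rm dec}$, and Lemma 6.1(b) gives
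$$
\|\nabla\Phi(y)\|\le C_1\Big(\rho+\frac\delta r\Big)\frac r{\gamma_{\rm dec}}=\frac{C_1}{\gamma_{\rm dec}}(\rho r+\delta).\qquad∎
$$

### 6.3 Almost sure convergence

We use the conditional Borel–Cantelli lemma [6, Section 4.3]. It states that events $A_m$ adapted to a filtration $(\mathcal G_m)$ occur infinitely often if and only if $\sum_m\mathbb P(A_m\mid\mathcal G_{m-1})=\infty$, up to a null set. We also use Carathéodory's theorem for cones: a nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subfamily.

**Theorem 6.1.** *Let Assumptions 2.1 and 2.2 hold, and run Algorithm 2 under conditions (2) with $\kappa\ge\kappa_0$. Almost surely on the event that the run is confined, every call of Algorithm 1 returns, and every accumulation point $x^*$ of $\{x^m\}$ has the following property.*

(i) *If $\{\rho_m\}$ is bounded, then $x^*$ is feasible.*

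*Moreover, at least one accumulation point $x^*$, and hence the limit whenever $\{x^m\}$ converges, also has the following properties.*

(ii) *$x^*$ is a stationary point of $\sum_{i=0}^l(g_i(x))_+^2$.*

(iii) *If $x^*$ is feasible and satisfies CPLD, then it is a KKT point of (NLP).*

*If in addition $r_m^2\log m\to0$, then every accumulation point satisfies (i)–(iii).*

*Proof.* Every call of a confined run returns almost surely, by Proposition 6.1. Define the exact multipliers and the residual by
$$
\lambda_i^m=(\bar\mu_i^m+\rho_mg_i(x^m))_+,\qquad R_m=\Big\|\nabla f(x^m)+\sum_{i=0}^l\lambda_i^m\nabla g_i(x^m)\Big\|.
$$

*Sampling errors.* Fix a rational $\delta\in(0,1)$. Let $A_m$ be the event that call $m$ returns with $R_m>C_2(\rho_mr_m+\delta)$. By (1) and Proposition 6.1, its conditional probability given the past is at most
$$
C\rho_mr_m^{-2}e^{-\delta^2/r_m^2}\le C\delta^{-3}(\rho_mr_m)\,e^{-\delta^2/(2r_m^2)}.
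$$
This bound tends to zero, so almost surely $A_m$ fails infinitely often. If $r_m^2\log m\to0$, the bound is summable, so $A_m$ fails for all large $m$. Since $\delta$ is arbitrary, almost every confined run satisfies
$$
\liminf_{m\to\infty}R_m=0,\qquad\text{and}\qquad R_m\to0\ \text{ if }\ r_m^2\log m\to0. \tag{8}
$$
Likewise, the quantile error in Step 2 of Algorithm 2 exceeds $\delta$ with conditional probability at most $2e^{-2b^2M_m\delta^2}$. This is summable by (2), so that error tends to zero almost surely. Fix a run with these properties. The rest of the proof is deterministic.

*Part (i).* If $\{\rho_m\}$ is bounded, the penalty is raised only finitely often, so $\min\{-\hat g_i(x^m),\mu_i^{m+1}\}\to0$ for each $i$. Also $|\mu_i^{m+1}-\lambda_i^m|\le\rho_m|\hat g_i(x^m)-g_i(x^m)|\to0$. Hence
$$
\min\{-g_i(x^m),\lambda_i^m\}\to0,\qquad i=0,\dots,l. \tag{9}
$$
In particular $\limsup_m g_i(x^m)\le0$, which proves (i).

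By (8) and the compactness of $\mathbb S$, it remains to prove (ii) and (iii) whenever $x^m\to x^*$ and $R_m\to0$ along a common subsequence. All limits below are taken along it. Since $\{\rho_m\}$ is nondecreasing, it is either bounded or tends to infinity.

*Part (ii).* A feasible point minimizes the squared violation. If $x^*$ is infeasible, then $\rho_m\to\infty$ by (i), and so $\lambda_i^m/\rho_m\to(g_i(x^*))_+$. From $R_m/\rho_m\to0$ we obtain $\sum_i(g_i(x^*))_+\nabla g_i(x^*)=0$, as required.

*Part (iii).* Let $I$ be the set of active indices at $x^*$. For $i\notin I$ we have $\lambda_i^m\to0$. This follows from (9) if $\{\rho_m\}$ is bounded, and from the definition of $\lambda_i^m$ if $\rho_m\to\infty$. Consequently
$$
\sum_{i\in I}\lambda_i^m\nabla g_i(x^m)\to-\nabla f(x^*).
$$
By Carathéodory's theorem, this sum equals $\sum_{i\in J}w_i^m\nabla g_i(x^m)$, where $J\subseteq I$, $w^m\ge0$, and the gradients involved are linearly independent. Pass to a subsequence on which $J$ is fixed.

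If $\|w^m\|\to\infty$, dividing by $\|w^m\|$ and passing to a limit gives a nonzero $w\ge0$ with $\sum_{i\in J}w_i\nabla g_i(x^*)=0$. CPLD then contradicts linear independence at $x^m$ for large $m$. Hence $\{w^m\}$ has an accumulation point $w\ge0$, and
$$
\nabla f(x^*)+\sum_{i\in J}w_i\nabla g_i(x^*)=0 .
$$
Since $x^*$ is feasible and $J\subseteq I$, the KKT conditions hold. ∎

## 7 An Example with a Nonstationary Accumulation Point

Lemma 6.4 of [10] is proved for an index set chosen in advance, whereas the indices approaching an accumulation point depend on the samples. The following example shows that this distinction matters. It is not needed for Theorem 6.1.

**Example 7.1.** Let $n=1$, $l=0$, $\alpha=\frac12$, $\mathbb S=[-2,2]$, and
$$
f(x)=x^2/8,\qquad c_1(x,\xi)=\xi-x-\tfrac12,
$$
where $\xi$ has density $\frac{15}{16}(1-t^2)_+^2$. Then $g_0(x)=-x-\frac12$, and the regularity assumptions here and in [10] hold. Take
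$$
x^0=0,\quad H_k=0,\quad \rho_1=\tfrac14,\quad \mu_{\rm init}=\mu_{\max}=\tfrac1{16},\quad \gamma_{\rm inc}=2,\quad \Delta_0=\eta_1=\eta_2=\beta_0=\gamma_{\rm dec}=\tfrac12 .
$$
Let the model points of each iteration share a batch. Set $N_k=\lceil\kappa\rho^2\Delta_k^{-4}\rceil$, $M_m=\lceil\kappa m^3\rceil$, and $r_m=a_m/\Psi_m$. For large $\kappa$ and small positive $a_m\to0$, these choices meet the requirements of [10, Theorem 6.5].

**Proposition 7.1.** *For every $\kappa>0$ there is a deterministic sequence $a_m\to0$ such that, with positive probability, the run in Example 7.1 is confined, has all radii below one, and accumulates at $x^*=\frac18$. This point is feasible and satisfies CPLD, but it is not a KKT point.*

*Proof.* The claims about $x^*$ follow from $g_0(x^*)<0$, $g_0'\equiv-1$, and $f'(x^*)\ne0$.

Let $E$ be the event that the sample median of $\xi$ is at most $\frac14$ in every execution of Step 2 of Algorithm 2. These batches are independent. Their failure probabilities are less than one and are summable by Lemma 3.1, so $\mathbb P(E)>0$.

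We show by induction that, on $E$, all iterates lie in $[0,\frac38]$ and $\rho_m=\frac14$. If the model batch has median $t$, then
$$
\phi(y)=\tfrac14\big[y-(u-y)_+\big],\qquad u=4\mu+t-\tfrac12\le\tfrac34 .
$$
This function is increasing, has slope at most $\frac12$, and vanishes at $z=u_+/2\in[0,\frac38]$. The first acceptance test therefore forces $\Delta_k\le|y_k-z|$. An accepted step thus moves toward $z$ without passing it, and all radii are at most $\frac34$. In the outer update, $\hat g_0(x^m)\le-\frac14$ on $E$. This gives $\mu^{m+1}=0$ and leaves the penalty unchanged, which completes the induction. In particular, on $E$ the run is confined and $r_m/a_m$ lies between two positive constants.

Let each call draw from its own i.i.d. stream. For a large constant $K$, let $B_m$ be the event that the first $\lceil Ka_m^{-6}\rceil$ samples of stream $m$ all lie within $a_m^2/K$ of $\frac34$. Every estimate formed from these samples is within $a_m^2/K$ of $\tilde g(x)=\frac14-x$.

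Lemma 6.1 is deterministic, so it applies with $\tilde g$ in place of $g_0$. Work on $E\cap B_m$ with $m\ge2$ and $r_m<\Delta_0$. For large $K$, the scaled errors relative to $\tilde g$ satisfy $C_1Z_k\le c/2$ as long as these samples last. By Lemma 6.1(a), the call ends within $O(r_m^{-2})$ iterations. Each uses $O((1+\kappa)r_m^{-4})$ samples, so for large $K$ the call ends before the samples run out. The merit function $\tilde\Phi$ built from $\tilde g$ has derivative $\frac14[x-(\frac14-x)_+]$. Lemma 6.1(b), applied to the last iteration, gives
$$
\tfrac14\big|x^m-\tfrac18\big|\le|\tilde\Phi'(x^m)|\le Cr_m .
$$

The events $B_m$ are independent, and $\mathbb P(B_m)=p(a_m)$ for a positive function $p$. Let $a_m$ take the value $1/j$ for $\lceil1/p(1/j)\rceil$ consecutive indices, for $j=j_0,j_0+1,\dots$ with $j_0$ large. Then $a_m\to0$ and $\sum_m\mathbb P(B_m)=\infty$. Almost surely $B_m$ occurs infinitely often, so $\frac18$ is an accumulation point almost surely on $E$. ∎

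## 8 Concluding Remarks

The outer iteration needs only a small gradient at the point each inner call returns. The final rejected step supplies it, so no asymptotic theory of the inner solver is required. The distribution of $\xi$ enters only through Lemma 3.1, and the proof therefore applies to any constraint estimator with the same local tail bound. Stationarity at every accumulation point needs more than $r_m=o(1/\Psi_m)$, but the added condition $r_m^2\log m\to0$ is met by any polynomially decreasing sequence of stopping radii.

## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt, *On augmented Lagrangian methods with general lower-level constraints*, SIAM J. Optim., 18 (2008), pp. 1286–1309.

[2] E. G. Birgin, D. Fernández, and J. M. Martínez, *The boundedness of penalty parameters in an augmented Lagrangian method with constrained subproblems*, Optim. Methods Softw., 27 (2012), pp. 1001–1024.

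[3] R. Chen, M. Menickelly, and K. Scheinberg, *Stochastic optimization using a trust-region method and random models*, Math. Program., 169 (2018), pp. 447–487.

[4] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, 2000.

[5] M. Csörgő and P. Révész, *Strong approximations of the quantile process*, Ann. Statist., 6 (1978), pp. 882–894.

[6] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.

[7] Y. Fang, J. Kim, S. Na, J. Demmel, and J. Lavaei, *A trust-region interior-point stochastic sequential quadratic programming method*, arXiv:2603.10230, 2026.

[8] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[9] J. Larson and S. C. Billups, *Stochastic derivative-free optimization using a trust region framework*, Comput. Optim. Appl., 64 (2016), pp. 619–645.

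[10] F. Luo and J. Larson, *An empirical quantile estimation approach to nonlinear optimization problems with chance constraints*, arXiv:2211.00675, 2022. Numbering refers to the version dated October 2024.

[11] A. Peña-Ordieres, J. R. Luedtke, and A. Wächter, *Solving chance-constrained problems via a smooth sample-based nonlinear approximation*, SIAM J. Optim., 30 (2020), pp. 2221–2250.

[12] L. Qi and Z. Wei, *On the constant positive linear dependence condition and its application to SQP methods*, SIAM J. Optim., 10 (2000), pp. 963–981.

[13] F. Rinaldi, L. N. Vicente, and D. Zeffiro, *Stochastic trust-region and direct-search methods: A weak tail bound condition and reduced sample sizing*, arXiv:2202.11074, version dated June 2023.

[14] R. J. Serfling, *Approximation Theorems of Mathematical Statistics*, Wiley, 1980.

[15] S. Shashaani, C. Cartis, and K. J. Dzahini, *Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization — Part II: a new pathwise analysis with randomized subspaces*, arXiv:2611.18174, 2026.
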